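\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1.}\ }

\title{Sharp Generalization Guarantees for Robustness Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robustness audit certifies that a fitted model changes little when any small part of the observed training set is deleted. Rubinstein and Hopkins asked what such a certificate implies about new data. For bounded losses, we determine up to absolute constants the best generalization bound that follows from each certified deletion curve. We assume nothing about the distribution, or about the behavior of the algorithm on other samples. In particular, robustness to order $\sqrt{n\log(1/\delta)}$ deletions is necessary and sufficient to guarantee that the training error is as reliable as the error on $n$ fresh points, up to a constant factor. We also obtain guarantees under distribution shift and finite-sample confidence intervals for audited regression coefficients.
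\end{abstract}

\section{INTRODUCTION}

The conclusions of prominent empirical studies can be reversed by dropping a small fraction of their data \citep{broderick}. This finding has prompted the development of \emph{robustness audits}: algorithms that take a dataset and prove that no small deletion has a large effect on the fit \citep{moitra,freund,rubinstein}.

The output of an audit is a deterministic statement about one dataset. It is valued because a robust fit is expected to hold up on new data. \citet[Section~1.2]{rubinstein} pose the justification of this expectation as an open problem. Pointing to the link between stability and generalization, they ask: ``Can rigorous interpretations of robustness certificates be formalized? Can robustness certificates yield e.g.\ tighter empirical confidence intervals, or out-of-distribution generalization guarantees?''

Algorithmic stability works with a different hypothesis. Uniform stability constrains the algorithm on every sample and at every test point \citep{be,fv,bkz}. Its relaxations are conditions on the law of the sample, which are hard to test \citep{kim}. A certificate concerns only the subsets of the observed sample. The algorithm may be unstable on most other samples, including those that differ from the observed one in a single point.

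We formalize the question as a minimax problem and solve it up to absolute constants. Suppose an audit certifies that deleting any $d$ points changes the fitted loss function by at most $\omega(d)$ in root mean square. With $L=\log(4/\delta)$, the best bound on the generalization gap that is valid at level $1-\delta$ has order
\[
  \max_{1\le d\le n}\ \omega(d)\min\Big\{1,\frac Ld\Big\}\;+\;\sqrt{\frac Ln}\,.
\]
This holds for every nondecreasing curve $\omega$ with values in $[0,1]$. A fit that survives every deletion of $k$ points thus pays a penalty of order $1/k$. We show that a fit that survives polynomially many random deletions of that size can still overfit by almost $1/\sqrt k$. The worst-case nature of an audit therefore has a statistical value of its own.

\head{Outline}
Section~\ref{sec:setup} defines certificates and states the problem. Section~\ref{sec:main} gives the upper bound, ways to check its hypothesis, and the matching lower bound. Section~\ref{sec:shift} treats distribution shift and audits of a single coefficient, and discusses earlier work. Complete proofs are in the appendix.

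\section{ROBUSTNESS CERTIFICATES}\label{sec:setup}

Let $Z_1,\dots,Z_n$ be i.i.d.\ from a distribution $P$ on $\mathcal Z$, and let $\ell:\mathcal Z\times\Theta\to[0,1]$ be the loss used for evaluation. An \emph{algorithm} assigns to each $B\subseteq[n]$ a model $\theta_B\in\Theta$ that depends only on $B$ and $(Z_i)_{i\in B}$. All maps are assumed measurable. The algorithm need not minimize $\ell$ or treat its inputs symmetrically. Randomized algorithms are covered by conditioning on their seed.

Write $f=\ell(\cdot,\theta_{[n]})$ for the loss function of the full fit. Its risk, training error and empirical variance are
\[
  R=\int f\,\mathrm dP,\qquad R_n=\frac1n\sum_{i=1}^n f(Z_i),\qquad V_n=\frac1n\sum_{i=1}^n\big(f(Z_i)-R_n\big)^2 .
\]

\head{Influence of a Subset}
For a nonempty $D\subseteq[n]$, let $\Delta_D=\ell(\cdot,\theta_{[n]\setminus D})-f$ be the change caused by deleting $D$. We measure it on the deleted points and on a fresh point:
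\begin{equation}\label{eq:gamma}
  \gamma(D)=\frac12\bigg(\frac1{|D|}\sum_{i\in D}\Delta_D(Z_i)^2\bigg)^{1/2}+\frac12\bigg(\int\Delta_D^2\,\mathrm dP\bigg)^{1/2}.
\end{equation}
We have $\gamma(D)\le\sup_z|\Delta_D(z)|\le1$. Hence a bound in the supremum norm controls $\gamma(D)$ without any knowledge of $P$.

Neither term of \eqref{eq:gamma} can be dropped. Take $P$ uniform on $[0,1]$. An algorithm with loss $0$ on its training points and $1$ elsewhere makes the second term vanish. An algorithm that does this when given $n$ points, and has loss identically $0$ otherwise, makes the first term vanish. Both have $R-R_n=1$.

\head{Certificates}
A \emph{deletion curve} is a function $\omega:[n]\to[0,\infty)$. The sample is \emph{$\omega$-certified} on the event
\[
  \G_\omega=\big\{\gamma(D)\le\omega(|D|)\ \text{ for all nonempty }D\subseteq[n]\big\}.
\]
An audit that stops at $k$ deletions corresponds to $\omega(d)=1$ for $d>k$. We do not assume that $\G_\omega$ is likely.

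\head{The Value of a Certificate}
An auditor who reports the interval $R_n\pm t$ whenever the audit succeeds makes a false report with probability $\Prob(\G_\omega,\,|R-R_n|>t)$. The smallest valid half-width is
\begin{equation}\label{eq:minimax}
  \mathcal E(\omega,n,\delta)=\inf\Big\{t\ge0:\ \sup\,\Prob\big(\G_\omega,\ |R-R_n|>t\big)\le\delta\Big\}.
\end{equation}
The supremum is over all distributions, losses with values in $[0,1]$, and algorithms. Our goal is to determine $\mathcal E$. The answer involves the following index of a curve and its empirical version:
\[
  \Gamma_L(\omega)=\max_{d\in[n]}\ \omega(d)\min\Big\{1,\frac Ld\Big\},\qquad
  \Gamma_{n,L}=\max_{D\neq\emptyset}\ \gamma(D)\min\Big\{1,\frac L{|D|}\Big\}.
\]
On $\G_\omega$ we have $\Gamma_{n,L}\le\Gamma_L(\omega)$.

\section{ERROR ANALYSIS OF CERTIFIED MODELS}\label{sec:main}

\subsection{Generalization Bound}

\begin{theorem}\label{thm:upper}
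Fix $\delta\in(0,1)$ and $\varepsilon,v\ge0$, and let $L=\log(4/\delta)$. For every distribution and every algorithm,
\[
  \Prob\bigg(\Gamma_{n,L}\le\varepsilon,\quad V_n\le v,\quad |R-R_n|>\sqrt{\frac{2vL}{n}}+26\,\varepsilon+\frac{6L}{n}\bigg)\le\delta .
\]
\end{theorem}

The condition on $V_n$ always holds for $v=1/4$. The levels $\varepsilon$ and $v$ can also be read off the data, at the cost of an iterated logarithm.

\begin{corollary}\label{cor:adaptive}
Let $J=\lceil\log_2n\rceil+1$ and $L=\log(4J^2/\delta)$. With probability at least $1-\delta$,
\[
  |R-R_n|\le2\sqrt{\frac{V_nL}{n}}+52\,\Gamma_{n,L}+\frac{27L}{n}.
\]
\end{corollary}

\head{Remark}
Theorem~\ref{thm:upper} involves no dimension or complexity measure. Its leading term, including the constant, is that of the empirical Bernstein bound for a model fixed before seeing the data \citep{maurer}.

The theorem also contains uniform stability as a special case. Suppose that replacing one training point always changes the loss by at most $\beta$. Define $\theta_B$ by substituting a fixed dummy point for each point outside $B$. Then $\gamma(D)\le\beta|D|$ on every sample, so $\Gamma_{n,L}\le\beta L$.

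Table~\ref{tab:compare} compares the resulting bounds. The holdout entry refers to the direct way of using a certificate: delete $k$ random points, use them to validate the refit, and transfer the result to the full fit. This gives a bound of order $\omega(k)+\sqrt{L/k}$.

\begin{table}[t]
\centering
\caption{Order of the term added to $\sqrt{L/n}$ when changing $d$ points changes the loss by at most $\beta d$.}
\label{tab:compare}
\smallskip
\begin{tabular}{llll}
\toprule
\textbf{Result} & \textbf{Condition imposed on} & \textbf{Norm} & \textbf{Added term}\\
\midrule
\citet{be} & all samples & supremum & $\beta\sqrt{nL}$\\
\citet{bkz} & all samples & supremum & $\beta L\log n$\\
\citet{logfree} & all samples & supremum & $\beta L$\\
Holdout argument & observed sample & mean square & $(\beta L)^{1/3}$\\
Theorem~\ref{thm:upper} & observed sample & mean square & $\beta L$\\
\bottomrule
\end{tabular}
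\end{table}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:upper}]
For a model that does not depend on the data, the product $\prod_i\big(1+\lambda(R-f(Z_i))\big)$ has mean one. We bound its mean on the event $\G_\omega$ for an arbitrary algorithm.

Draw two candidates for each training point. Given one choice of candidates, fit the model and let it choose again at random, with a slight preference determined by its own loss. The mean that we want equals the expected number $\E N$ of certified choices that reproduce themselves.

Two choices that differ on a set $D$ give the same model once $D$ is deleted. If both are certified, their preferences on $D$ are close, so they are unlikely to both reproduce themselves. This gives $\E N^2\le K\,\E N$ for an explicit $K$, and hence $\E N\le K$. A factorization separates the contributions of the two choices, so that the unused candidates can be integrated out. This step is why mean squares suffice. See Appendix~\ref{app:upper}.
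\end{proof}

\head{Examples}
We give two certificates that are simple to compute.

\smallskip\noindent\textit{Model Selection.}
Select the model of smallest total training loss from an arbitrary class. If it leads every other model by more than $k$, no deletion of at most $k$ points changes it. Then $\Gamma_{n,L}\le L/k$, whatever the size of the class.

\smallskip\noindent\textit{Logistic Regression.}
Let $Z=(X,Y)\in\reals^p\times\{\pm1\}$ with $\Sigma=\E XX^\top$ finite. For $\kappa\ge0$ and $\varphi(t)=\log(1+e^{-t})$, put
\[
  F_B(\theta)=\sum_{i\in B}\varphi\big(Y_i\langle\theta,X_i\rangle\big)+\frac\kappa2\|\theta\|_2^2 .
\]
Let $\theta_B$ be the minimizer of $F_B$ if it exists and is unique, and $0$ otherwise. Let $\ell$ be any $1$-Lipschitz function of $y\langle\theta,x\rangle$ with values in $[0,1]$.

\begin{proposition}\label{prop:logistic}
Suppose that $F_{[n]}$ has a minimizer at which its Hessian $H$ is positive definite. Let
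$\xi=\max\big\{\max_iX_i^\top H^{-1}X_i,\ \lambda_{\max}(H^{-1}\Sigma)\big\}$.
Then $\Gamma_{n,L}\le8L\xi$ for every $L>0$.
\end{proposition}

This certificate needs one fit and an upper bound on $\Sigma$. It applies without regularization and to misspecified models. If $H\succeq cn\Sigma\succ0$ and $X_i^\top\Sigma^{-1}X_i=O(p)$ for all $i$, then $\xi=O(p/n)$. At fixed confidence the bound is then $O(p/n+1/\sqrt n)$, whereas uniform convergence gives $O(\sqrt{p/n})$.

\head{Certificates from Unlabeled Data}
The integral in \eqref{eq:gamma} can be replaced by an observable quantity for any predictor. Suppose that $Z=(X,Y)$, that the model $\theta$ predicts $h_\theta(x)\in\reals$, and that $\ell$ is $1$-Lipschitz in the prediction. Draw fresh unlabeled points $X_1',\dots,X_n'$. With $g_D=h_{\theta_{[n]\setminus D}}-h_{\theta_{[n]}}$, let
\[
  \widehat\gamma(D)=\min\bigg\{1,\ \frac12\Big(\frac1{|D|}\sum_{i\in D}g_D(X_i)^2\Big)^{1/2}+\frac12\Big(\frac1{|D|}\sum_{i\in D}g_D(X_i')^2\Big)^{1/2}\bigg\}.
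\]
Define $\widehat\Gamma_{n,L}$ as $\Gamma_{n,L}$ with $\widehat\gamma$ in place of $\gamma$.

\begin{proposition}\label{prop:unlabeled}
For $\varepsilon\ge0$ and $L=\log(4/\delta)$,
\[
  \Prob\Big(\widehat\Gamma_{n,L}\le\varepsilon,\quad|R-R_n|>3\sqrt{L/n}+26\,\varepsilon+3L/n\Big)\le2\delta .
\]
\end{proposition}

\subsection{Matching Lower Bounds}

With $v=1/4$, Theorem~\ref{thm:upper} is optimal up to constants for each individual curve.

\begin{theorem}\label{thm:minimax}
Let $L=\log(4/\delta)$ satisfy $5\le L\le n$. For every nondecreasing $\omega:[n]\to[0,1]$,
\[
  \frac1{2000}\bigg(\Gamma_L(\omega)+\sqrt{\frac Ln}\bigg)\ \le\ \mathcal E(\omega,n,\delta)\ \le\ 26\bigg(\Gamma_L(\omega)+\sqrt{\frac Ln}\bigg).
\]
The lower bound holds already for empirical risk minimization over finite classes.
\end{theorem}

\begin{proof}[Proof Sketch]
Take many classifiers whose errors are independent fair coins. Choose their number so that the best training error is about $1/2-\rho$. With probability of order at least $e^{-O(\rho k)}$, the winner leads by more than $k$ errors and so passes the audit. Taking $\rho$ of order $\min\{1,L/k\}$ and scaling the loss by $\omega(k)$ gives the claim. See Appendix~\ref{app:lower}.
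\end{proof}

\head{How Many Deletions to Audit}
Consider a fit that is unchanged by every deletion of at most $k$ points, where $1\le k<n$. This is the curve $\omega(d)=\ind\{d>k\}$, for which
\[
  \mathcal E(\omega,n,\delta)\asymp\min\{1,L/k\}+\sqrt{L/n}.
\]
The certificate starts to be informative at $k\asymp L$. It matches a test set of size $n$, up to a constant factor, exactly when $k\gtrsim\sqrt{nL}$.

\head{Sampled Deletions Are Weaker}
Resampling methods check a list of deletions chosen without looking at the data. Such a check cannot give the rate $1/k$ unless the list is exponentially long in $k$.

\begin{proposition}\label{prop:sampled}
Let $k,q\ge1$ be integers and $n\ge10^5k\log(eq)$. There are a distribution and an empirical risk minimizer with the following property. For any sets $D_1,\dots,D_q$ of size at most $k$ chosen independently of the sample, with probability at least $1/7$,
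\[
  \theta_{[n]\setminus D_1}=\dots=\theta_{[n]\setminus D_q}=\theta_{[n]}
  \qquad\text{and}\qquad
  R-R_n\ge\frac1{300\sqrt{k\log(eq)}} .
\]
\end{proposition}

For $k\asymp\sqrt n$ and polynomial $q$, a model can pass every sampled check with a gap of order $n^{-1/4}/\sqrt{\log n}$. A worst-case certificate with the same $k$ bounds the gap by $O(n^{-1/2})$ at any fixed confidence level.

\section{DISTRIBUTION SHIFT AND SINGLE COEFFICIENTS}\label{sec:shift}

\head{Distribution Shift}
For $\alpha\in[0,1)$, the worst risk over subpopulations of mass at least $1-\alpha$ is the superquantile
\[
  S_\alpha=\sup\Big\{\int f\,\mathrm dQ:\ Q\text{ a probability measure},\ \frac{\mathrm dQ}{\mathrm dP}\le\frac1{1-\alpha}\Big\}.
\]
Let $S_{\alpha,n}$ be the same quantity with the empirical measure in place of $P$. When $\alpha n$ is an integer, it is the mean of the $(1-\alpha)n$ largest training losses.

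\begin{theorem}\label{thm:shift}
Fix $\varepsilon\ge0$ and let $L=\log(4n/\delta)$. With probability at least $1-\delta$, if $\Gamma_{n,L}\le\varepsilon$ then
\[
  |S_\alpha-S_{\alpha,n}|\le\frac1{1-\alpha}\bigg(\sqrt{\frac L{2n}}+26\,\varepsilon+\frac{7L}n\bigg)\qquad\text{for all }\alpha\in[0,1).
\]
\end{theorem}

One certificate thus covers all shifts with a bounded density ratio, including shifts chosen after seeing the model. The number of audited deletions need not be proportional to $n$, even when the shift removes a constant fraction of the population.

\head{Single Coefficients}
The audits of \citet{rubinstein} bound the range of one regression coefficient under deletions. With symmetric noise, this range is itself a confidence interval.

Let $Y_i=\langle x_i,\beta_\star\rangle+e_i$ with a fixed design. The errors $e_i$ are independent and symmetric about zero, with arbitrary and possibly different laws. For $|B|\ge n-k$, let $T_B$ be an estimate of $\tau_\star=\langle c,\beta_\star\rangle$ computed from the data in $B$. We assume that $T_B-\tau_\star$ is an odd function of $(e_i)_{i\in B}$. This holds for least squares with full-rank retained designs, and for any unique minimizer of a sum of even functions of the residuals.

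\begin{proposition}\label{prop:scalar}
Let $0\le k<n$ with $n-k=2r+1$. Then
\[
  \Prob\Big(\tau_\star\notin\Big[\min_{|B|\ge n-k}T_B,\ \max_{|B|\ge n-k}T_B\Big]\Big)\le2\,\Prob\big(\mathrm{Bin}(n,\tfrac12)\le r\big)\le2e^{-(k+1)^2/(2n)} .
\]
The first inequality is an equality for the sample median in a location model with continuous errors.
\end{proposition}

For large $n$, auditing about $1.96\sqrt n$ deletions therefore gives a $95\%$ confidence interval, whatever the number of covariates.

\paragraph{Related Work.}
The statistical study of deletion diagnostics has focused on specific estimators. \citet{fisher} give finite-sample bounds for the linearized maximum subset influence of self-concordant M-estimators. Our proof of Theorem~\ref{thm:shift} discretizes the dual variable of the superquantile as theirs does. \citet{konrad} develop asymptotic inference for a population deletion fraction, and \citet{azar} derive robustness of least squares from distributional assumptions.

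The closest generalization bounds are those for uniformly stable algorithms \citep{be,fv,bkz}. Their remaining factor $\log n$ was removed by \citet{logfree}. We cite that preprint from memory, and no proof below depends on it. As we recall it, it reduces the problem to the discrete cube and counts fixed points of a random map. We claim neither that device nor the uniformly stable case as new. Combining such a bound with a Lipschitz extension from the certified event, in the manner of \citet{combes}, would give a supremum-norm version of Theorem~\ref{thm:upper} without the variance term. Our upper bound needs only mean squares, retains the Bernstein term, and is matched by a lower bound for every curve. Other relaxations of uniform stability assume tail or moment bounds over the draw of the sample \citep{kutin,yuan}.

When the output is exactly unchanged by deletions, a bound of order $1/k+1/\sqrt n$ up to logarithms can also be derived from private release of stable outputs \citep{thakurta} and generalization of private algorithms \citep{bassily}. The product in our proof is the betting statistic studied by \citet{waudby}, and the two-candidate construction is the supersample used by \citet{steinke}. Proposition~\ref{prop:scalar} is an application of the diameter theorem of \citet{kleitman}.

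\section{CONCLUSION}

A deletion certificate for the observed sample yields a generalization guarantee for any algorithm. We identified the optimal guarantee for every deletion curve up to absolute constants, and extended the upper bound to distribution shift. The risk bounds require a bounded evaluation loss, and our optimality claim concerns the worst case over its variance. Computing tight certificates remains hard in general \citep{moitra}. Unbounded losses and the best constant in front of $\Gamma_{n,L}$ are left for future work.

\clearpage
\appendix
\part*{Appendix}

\section{Generalization Bound for Certified Models}\label{app:upper}

\subsection{An Exponential Moment Bound}

\begin{proposition}\label{prop:master}
For every deletion curve $\omega$ and every $\lambda\in(-1,1)$,
\begin{equation}\label{eq:master}
  \E\bigg[\ind_{\G_\omega}\prod_{i=1}^n\Big(1+\lambda\big(R-f(Z_i)\big)\Big)\bigg]
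  \ \le\ 1+\sum_{d=1}^n\binom nd\bigg(\frac{4|\lambda|\,\omega(d)}{1-|\lambda|}\bigg)^d .
\end{equation}
\end{proposition}

\begin{proof}
We may assume $\omega>0$. The general case follows by applying the result to $\omega+s$ and letting $s\downarrow0$. Denote the left side of \eqref{eq:master} by $W$ and the right side by $K$.

\head{Step 1. Write $W$ as an expected number of fixed points}
Let $Z_i^+,Z_i^-$, $i\in[n]$, be $2n$ independent draws from $P$, which we call candidates. For $\sigma\in\{\pm1\}^n$, let $Z^\sigma=(Z_i^{\sigma_i})_{i\in[n]}$. We write $f^\sigma$, $R^\sigma$, $\Delta_D^\sigma$ and $\gamma^\sigma(D)$ for the quantities computed from the sample $Z^\sigma$. Let $\chi(\sigma)$ be the indicator that $Z^\sigma$ is $\omega$-certified. Define
\[
  b_i(\sigma)=\lambda\big(f^\sigma(Z_i^-)-f^\sigma(Z_i^+)\big)\in(-1,1).
\]
Let $U_1,\dots,U_n$ be uniform on $[-1,1]$, independent of each other and of the candidates. Call $\sigma$ \emph{fixed} if, for every $i$,
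\[
  \sigma_i=+1\iff U_i\le b_i(\sigma).
\]
Given the candidates, $\sigma$ is fixed with probability $\prod_iq_i(\sigma)$, where
\[
  q_i(\sigma)=\frac{1+\sigma_ib_i(\sigma)}2=\frac{1+\lambda\big(f^\sigma(Z_i^{-\sigma_i})-f^\sigma(Z_i^{\sigma_i})\big)}2 .
\]
Given $Z^\sigma$, the unused candidates $Z_i^{-\sigma_i}$ are i.i.d.\ from $P$. Hence the $q_i(\sigma)$ are conditionally independent, with
\begin{equation}\label{eq:ai}
  \E\big[q_i(\sigma)\mid Z^\sigma\big]=\frac{a_i(\sigma)}2,\qquad
  a_i(\sigma):=1+\lambda\big(R^\sigma-f^\sigma(Z_i^{\sigma_i})\big)\ge1-|\lambda| .
\end{equation}
Let $N$ be the number of fixed $\sigma$ with $\chi(\sigma)=1$. Since each $Z^\sigma$ has law $P^n$,
\[
  \E N=\sum_\sigma2^{-n}\,\E\Big[\chi(\sigma)\prod_ia_i(\sigma)\Big]=W .
\]

\head{Step 2. Bound the probability that two points are fixed}
Let $\sigma\ne\tau$, $D=\{i:\sigma_i\ne\tau_i\}$ and $d=|D|$. For $i\notin D$, the two conditions on $U_i$ are nested. For $i\in D$, they force $U_i$ to lie between $b_i(\sigma)$ and $b_i(\tau)$. Given the candidates, the probability $\pi(\sigma,\tau)$ that both are fixed therefore satisfies
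\begin{equation}\label{eq:pair}
  \pi(\sigma,\tau)\le\prod_{i\notin D}\min\{q_i(\sigma),q_i(\tau)\}\ \prod_{i\in D}\frac{|b_i(\sigma)-b_i(\tau)|}2 .
\end{equation}
The samples $Z^\sigma$ and $Z^\tau$ agree outside $D$, so they give the same model after $D$ is deleted. Thus $f^\sigma-f^\tau=\Delta_D^\tau-\Delta_D^\sigma$, and
\[
  |b_i(\sigma)-b_i(\tau)|\le|\lambda|\big(u_i(\sigma,D)+u_i(\tau,D)\big),\qquad
  u_i(\sigma,D):=\big|\Delta_D^\sigma(Z_i^+)-\Delta_D^\sigma(Z_i^-)\big| .
\]

\head{Step 3. Separate the two points}
Put $s=2\omega(d)$ and
\[
  T(\sigma,D)=\prod_{i\in D}\Big(1+\frac{u_i(\sigma,D)^2}{s^2}\Big).
\]
By the Cauchy--Schwarz inequality, $u+u'\le s\sqrt{(1+u^2/s^2)(1+u'^2/s^2)}$ for $u,u'\ge0$. Therefore
\[
  \prod_{i\in D}\big(u_i(\sigma,D)+u_i(\tau,D)\big)\le s^d\sqrt{T(\sigma,D)\,T(\tau,D)}\le s^d\,\frac{T(\sigma,D)+T(\tau,D)}2 .
\]
Define $\Psi(\sigma,D)=\chi(\sigma)\,T(\sigma,D)\prod_{i\notin D}q_i(\sigma)$. Then \eqref{eq:pair} gives
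\[
  \chi(\sigma)\chi(\tau)\,\pi(\sigma,\tau)\le\big(|\lambda|\omega(d)\big)^d\ \frac{\Psi(\sigma,D)+\Psi(\tau,D)}2 .
\]
An ordered pair $(\sigma,\tau)$ is determined by $(\sigma,D)$, and also by $(\tau,D)$. Summing over ordered pairs yields
\begin{equation}\label{eq:second}
  \E\big[N(N-1)\big]\le\sum_\sigma\sum_{d=1}^n\big(|\lambda|\omega(d)\big)^d\sum_{|D|=d}\E\,\Psi(\sigma,D).
\end{equation}

\head{Step 4. Integrate out the unused candidates}
Condition on $Z^\sigma$. This determines $\chi(\sigma)$, $f^\sigma$ and $\Delta_D^\sigma$. The factor of $\Psi(\sigma,D)$ with index $i$ then depends only on $Z_i^{-\sigma_i}$, so the $n$ factors are independent. The triangle inequality in $L^2$ gives
\[
  \frac1d\sum_{i\in D}\E\big[u_i(\sigma,D)^2\mid Z^\sigma\big]
  =\frac1d\sum_{i\in D}\int\big(\Delta_D^\sigma(Z_i^{\sigma_i})-\Delta_D^\sigma(z)\big)^2\,\mathrm dP(z)\le4\gamma^\sigma(D)^2 .
\]
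When $\chi(\sigma)=1$, this is at most $s^2$. The inequality between arithmetic and geometric means then gives $\E[T(\sigma,D)\mid Z^\sigma]\le2^d$. Together with \eqref{eq:ai},
\[
  \E\big[\Psi(\sigma,D)\mid Z^\sigma\big]\le\chi(\sigma)\,2^d\,2^{-(n-d)}\prod_{i\notin D}a_i(\sigma)
  \le\Big(\frac4{1-|\lambda|}\Big)^d\,2^{-n}\chi(\sigma)\prod_{i=1}^na_i(\sigma).
\]

\head{Step 5. Conclude}
Substituting into \eqref{eq:second} gives $\E[N(N-1)]\le(K-1)W$. Hence
\[
  W^2=(\E N)^2\le\E N^2\le KW .
\]
Since $0\le W\le2^n$, it follows that $W\le K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\head{Step 1. Choose the parameters}
Let $\omega(d)=\varepsilon\max\{1,d/L\}$, so that $\G_\omega=\{\Gamma_{n,L}\le\varepsilon\}$. With the convention $L/0=\infty$, set
\[
  \eta=\min\bigg\{1,\ \frac L{22n\varepsilon},\ \sqrt{\frac{2L}{nv}}\bigg\},\qquad
  \lambda=\frac\eta{1+\eta},\qquad
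  \mu=4\eta n\varepsilon .
\]
Then $\lambda/(1-\lambda)=\eta$ and $\mu\le2L/11\le L/(2e)$.

\head{Step 2. Apply Proposition~\ref{prop:master}}
For $d\le L$, the $d$-th term in \eqref{eq:master} is $\binom nd(\mu/n)^d\le\mu^d/d!$. For $d>L$, it is at most
\[
  \Big(\frac{en}d\Big)^d\Big(\frac{\mu d}{nL}\Big)^d=\Big(\frac{e\mu}L\Big)^d\le2^{-d}.
\]
So the right side of \eqref{eq:master} is at most $e^\mu+1\le2e^\mu$. Apply Markov's inequality with $\lambda$ and with $-\lambda$. Outside an event of probability $4e^{-L}=\delta$, the event $\G_\omega$ implies
\begin{equation}\label{eq:logs}
  \sum_{i=1}^n\log\Big(1\pm\lambda\big(R-f(Z_i)\big)\Big)\le\mu+L\qquad\text{for both signs.}
\end{equation}

\head{Step 3. Solve for the gap}
Assume \eqref{eq:logs} and $V_n\le v$, and put $g=|R-R_n|$. For $|x|\le\lambda$ we have $\log(1+x)\ge x-x^2/(2(1-\lambda))$. Also $\sum_i(R-f(Z_i))^2=n(g^2+V_n)$. Take the sign of $R-R_n$ in \eqref{eq:logs} and divide by $\lambda n$. Since $1/\lambda=1+1/\eta$, we get
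\[
  g\le\frac{\eta(g^2+v)}2+4\varepsilon+4\varepsilon\eta+\frac Ln+\frac L{\eta n}.
\]
As $4\varepsilon\eta\le L/(5n)$, this gives $g\le\eta g^2/2+A$, where
\begin{equation}\label{eq:A}
  A:=\frac{\eta v}2+\frac L{\eta n}+4\varepsilon+\frac{1.2L}n\ \le\ \sqrt{\frac{2vL}n}+26\,\varepsilon+\frac{2.2L}n .
\end{equation}
The inequality in \eqref{eq:A} uses $\eta v/2\le\sqrt{vL/(2n)}$ and $L/(\eta n)=\max\{L/n,\,22\varepsilon,\,\sqrt{vL/(2n)}\}$.

Since $\eta,g\le1$, we have $g\le2A$. Using $\eta^2v/2\le L/n$, we obtain
\[
  \frac{\eta g^2}2\le\eta A\le\frac Ln+\frac Ln+\frac{0.2L}n+\frac{1.2L}n=\frac{3.4L}n .
\]
Thus $g\le A+3.4L/n$, and \eqref{eq:A} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:adaptive}}

Apply Theorem~\ref{thm:upper} at level $\delta/J^2$ to every pair $\varepsilon,v\in\{2^{-j}:0\le j<J\}$, and take a union bound. One such pair satisfies $\Gamma_{n,L}\le\varepsilon\le2\Gamma_{n,L}+1/n$ and $V_n\le v\le2V_n+1/n$. For this pair the bound is at most
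\[
  2\sqrt{\frac{V_nL}n}+52\,\Gamma_{n,L}+\frac{\sqrt{2L}+26+6L}n .
\]
The last numerator is at most $27L$ because $L\ge\log4$. \qed

\subsection{Proof of Proposition~\ref{prop:unlabeled}}

For the analysis, complete each $X_i'$ with an unobserved label, so that the $Z_i'$ are i.i.d.\ from $P$ and independent of the sample. Let $\omega(d)=\varepsilon\max\{1,d/L\}$, and define
\[
  \G'=\Big\{\frac1{|D|}\sum_{i\in D}\big(\Delta_D(Z_i)-\Delta_D(Z_i')\big)^2\le4\,\omega(|D|)^2\ \text{ for all }D\ne\emptyset\Big\}.
\]
The Lipschitz assumption and $|\Delta_D|\le1$ show that $\{\widehat\Gamma_{n,L}\le\varepsilon\}\subseteq\G'$.

Repeat the proof of Proposition~\ref{prop:master}, with $\chi(\sigma)$ now the indicator that $(Z^\sigma,Z^{-\sigma})$ satisfies $\G'$. Step~1 gives
\[
  \E N=W':=\E\bigg[\ind_{\G'}\prod_{i=1}^n\Big(1+\lambda\big(f(Z_i')-f(Z_i)\big)\Big)\bigg].
\]
Steps~2 and~3 are unchanged. Step~4 needs no integration. If $\chi(\sigma)=1$, then $T(\sigma,D)\le2^d$ pointwise, and $q_i(\sigma)\ge(1-|\lambda|)/2$ always. Hence
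\[
  \Psi(\sigma,D)\le\Big(\frac4{1-|\lambda|}\Big)^d\chi(\sigma)\prod_{i=1}^nq_i(\sigma),
\]
and Step~5 gives $W'\le K$.

Now repeat the proof of Theorem~\ref{thm:upper} with $v=1$, using $\sum_i(f(Z_i')-f(Z_i))^2\le n$. Write $R_n'=n^{-1}\sum_if(Z_i')$. Outside an event of probability $\delta$, the event $\G'$ implies
\[
  |R_n'-R_n|\le A\le\sqrt{2L/n}+26\,\varepsilon+2.2L/n .
\]
Given the sample, Hoeffding's inequality shows that $|R_n'-R|\le\sqrt{L/(2n)}$ except with probability $\delta/2$. Adding the two bounds proves the claim. \qed

\section{Lower Bounds}\label{app:lower}

\subsection{Setup}

Let $b$ and $F$ be the mass function and the distribution function of $\mathrm{Bin}(n,1/2)$. Call a pair $(\rho,k)$ \emph{admissible} if $n^{-1/2}\le\rho\le1/100$ and $k$ is an integer with $1\le k\le\rho n$. For such a pair, put
\[
  t=\lfloor n/2-\rho n\rfloor,\qquad M=\Big\lfloor\frac1{2F(t)}\Big\rfloor+1 .
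\]
Let $P$ be uniform on $\{0,1\}^M$, let $\Theta=[M]$, and let $\ell(z,j)=az_j$ for a scale $a\in[0,1]$. Let $\theta_B$ be the smallest index $j$ that minimizes $\sum_{i\in B}Z_{ij}$. The counts $N_j=\sum_{i=1}^nZ_{ij}$ are i.i.d.\ $\mathrm{Bin}(n,1/2)$.

Let $\mathcal H_k$ be the event that one count is at most $t-k$ and all other counts exceed $t$. On $\mathcal H_k$, two properties hold:
\begin{itemize}
\item No deletion of at most $k$ points changes the selected index, since all other counts stay above $t-k$.
\item The gap satisfies $R-R_n\ge a(1/2-t/n)\ge a\rho$.
\end{itemize}
We have $M\ge1/(2F(t))$ and $(1-F(t))^{M-1}\ge1-(M-1)F(t)\ge1/2$. Lemma~\ref{lem:binomial}(b) below therefore gives
\begin{equation}\label{eq:Hk}
  \Prob(\mathcal H_k)=M\,F(t-k)\big(1-F(t)\big)^{M-1}\ge\frac{F(t-k)}{4F(t)}\ge\frac14e^{-40\rho k}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:minimax}}

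Write $\Gamma=\Gamma_L(\omega)$ and $\mathcal E=\mathcal E(\omega,n,\delta)$. The upper bound is Theorem~\ref{thm:upper} with $\varepsilon=\Gamma$ and $v=1/4$, since $L/n\le\sqrt{L/n}$. For the lower bound, we exhibit certified samples with a large gap that occur with probability greater than $\delta=4e^{-L}$.

\head{Step 1. The term $\sqrt{L/n}$}
Take a class with a single model whose losses are fair coins. Every sample is certified, and $2n(R-R_n)$ is a sum of $n$ independent signs. Partition $[n]$ into $m=\lfloor L/4\rfloor\ge L/8$ blocks, each of size at least $n/(2m)$.

A sum of $s$ independent signs has second moment $s$ and fourth moment at most $3s^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt s/2$ with probability at least $3/32$. This happens in all blocks with probability at least $(3/32)^{L/4}$, which exceeds $4e^{-L}$ for $L\ge5$. The total is then at least $\sqrt{nm/8}\ge\sqrt{nL}/8$. Hence
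\begin{equation}\label{eq:lower1}
  \mathcal E\ge\frac1{16}\sqrt{\frac Ln}.
\end{equation}

\head{Step 2. The term $\Gamma$}
Let $k$ attain the maximum that defines $\Gamma$. Put $a=\omega(k)$ and $\rho=\min\{1,L/k\}/100$. Then $a\rho=\Gamma/100$ and $\rho k\le L/100$.

Suppose first that $(\rho,k)$ is admissible, and use the construction above. On $\mathcal H_k$ we have $\gamma(D)=0$ for $|D|\le k$. For $|D|>k$ we have $\gamma(D)\le a\le\omega(|D|)$, because $\omega$ is nondecreasing. Thus $\mathcal H_k\subseteq\G_\omega$. By \eqref{eq:Hk} and $L\ge5$,
\[
  \Prob(\mathcal H_k)\ge\tfrac14e^{-0.4L}>4e^{-L}.
\]
Hence $\mathcal E\ge\Gamma/100$. Together with \eqref{eq:lower1}, this gives $\mathcal E\ge(\Gamma+\sqrt{L/n})/116$.

If $(\rho,k)$ is not admissible, then $\rho^2<1/n$ or $\rho^2<\rho k/n\le L/(100n)$. In either case $\Gamma\le100\rho\le100\sqrt{L/n}$. Then \eqref{eq:lower1} gives $\mathcal E\ge(\Gamma+\sqrt{L/n})/1616$. \qed

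\subsection{Proof of Proposition~\ref{prop:sampled}}

\head{Step 1. Choose the instance}
Let $m=\lceil2\sqrt{k\log(eq)}\rceil\le3\sqrt{k\log(eq)}$, $\rho=1/(100m)$ and $a=1$. The assumption on $n$ gives $100m\le\sqrt n$ and $k\le n/2$, so $(\rho,m)$ is admissible. By \eqref{eq:Hk}, $\Prob(\mathcal H_m)\ge e^{-0.4}/4$. On $\mathcal H_m$ the gap is at least $\rho$, as required. It remains to control the refits.

\head{Step 2. Control one competitor}
Fix a set $D$ of size at most $k$. Condition on counts for which $\mathcal H_m$ holds, and let $w$ be the selected index. The variables $C_j=\sum_{i\in D}Z_{ij}$ are then independent and hypergeometric.

Consider a competitor $j$ with $N_j=t+s$, where $s\ge1$. It trails by $u=N_j-N_w\ge m+s$. It can be selected after deleting $D$ only if $C_j-C_w\ge u$. The mean of $C_j-C_w$ is $|D|u/n\le u/2$. By Lemma~\ref{lem:tools}(a) and Chernoff's bound, the probability of this event is at most
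\[
  \exp\Big(-\frac{u^2}{4k}\Big)\le\exp\Big(-\frac{m^2}{4k}-\frac{ms}{2k}\Big)\le\frac{e^{-200\rho s}}{eq}.
\]
The last step uses $m^2\ge4k\log(eq)$ and its consequence $m/(2k)\ge2/m=200\rho$.

\head{Step 3. Sum over competitors and deletions}
Given $\mathcal H_m$ and $w$, the other counts are i.i.d.\ binomials conditioned to exceed $t$. Since $F(t)\le1/2$, Lemma~\ref{lem:binomial}(a) and~(c) bound the expected number of competitors with count $t+s$ by
\[
  \frac{(M-1)\,b(t+s)}{1-F(t)}\le\frac{b(t+s)}{F(t)}\le30\rho\,e^{7\rho s}.
\]
Given $\mathcal H_m$, deleting $D$ therefore changes the selection with probability at most
\[
  \frac{30\rho}{eq}\sum_{s\ge1}e^{-193\rho s}\le\frac{30}{193\,eq}\le\frac1{17q}.
\]
Condition on $D_1,\dots,D_q$ and take a union bound. The event in the proposition has probability at least $\frac{16}{17}\cdot\frac14e^{-0.4}>\frac17$. \qed

\subsection{Intermediate Results}

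\begin{lemma}\label{lem:binomial}
Let $(\rho,k)$ be admissible and $t=\lfloor n/2-\rho n\rfloor$. Then
\begin{enumerate}
\item[(a)] $b(s)\le30\rho\,F(s)$ for all integers $s$ with $t-k<s\le t$;
\item[(b)] $F(t-k)\ge e^{-40\rho k}F(t)$;
\item[(c)] $b(t+s)\le e^{7\rho s}\,b(t)$ for all integers $s\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\rho n\ge1/\rho\ge100$. For an integer $r$ with $n/2-3\rho n\le r\le n$,
\[
  \frac{b(r-1)}{b(r)}=\frac r{n-r+1}\ge\frac{1-6\rho}{1+8\rho}\ge1-18\rho .
\]
Let $j_0=\lceil1/(18\rho)\rceil\le\rho n$. If $t-k<s\le t$, then $s-j_0\ge n/2-3\rho n$. Therefore
\[
  F(s)\ge b(s)\sum_{j=0}^{j_0-1}(1-18\rho)^j\ge b(s)\,\frac{1-e^{-1}}{18\rho}\ge\frac{b(s)}{30\rho},
\]
which is (a). It follows that $F(s-1)/F(s)\ge1-30\rho\ge e^{-40\rho}$, because $\rho\le1/100$. Multiplying these $k$ inequalities gives (b). Finally, for $t\le r\le n$,
\[
  \frac{b(r+1)}{b(r)}=\frac{n-r}{r+1}\le\frac{n-t}{t+1}\le\frac{1+4\rho}{1-2\rho}\le e^{7\rho},
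\]
which gives (c).
\end{proof}

\section{Logistic Regression, Distribution Shift, and Single Coefficients}

\subsection{Proof of Proposition~\ref{prop:logistic}}

We use the localization argument of \citet{bach}. The logistic loss satisfies $|\varphi'|\le1$, $0<\varphi''\le1/4$ and $|\varphi'''|\le\varphi''$. The last property gives $\varphi''(t+s)\ge e^{-|s|}\varphi''(t)$.

Let $\theta=\theta_{[n]}$, $h=\max_iX_i^\top H^{-1}X_i$ and $\|u\|_H^2=u^\top Hu$. If $h=0$, all fits are zero and there is nothing to prove. Assume $h>0$, fix $D$ of size $d$, and let $B=[n]\setminus D$. It suffices to show that $\gamma(D)\le8d\xi$. This is immediate if $dh>1/8$, so assume $dh\le1/8$.

Since $\nabla F_{[n]}(\theta)=0$ and $X_iX_i^\top\preceq hH$,
\[
  \|\nabla F_B(\theta)\|_{H^{-1}}\le d\sqrt h,\qquad\nabla^2F_B(\theta)\succeq(1-dh/4)H\succeq\tfrac{31}{32}H .
\]
Let $r=4d\sqrt h$. If $\|u\|_H\le r$, then $|\langle X_i,u\rangle|\le4dh\le1/2$ for all $i$. Hence
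\[
  \nabla^2F_B(\theta+u)\succeq\tfrac{31}{32}e^{-1/2}H\succeq0.58\,H .
\]
For $\|u\|_H=r$, Taylor's theorem gives $F_B(\theta+u)-F_B(\theta)\ge-r^2/4+0.29r^2>0$. By convexity, $F_B$ has a global minimizer inside this ellipsoid. It is unique because the Hessian there is positive definite. Thus $u=\theta_B-\theta$ satisfies $\|u\|_H\le r$.

The Lipschitz property of $\ell$ now gives $|\Delta_D(Z_i)|\le4dh\le4d\xi$ and
\[
  \int\Delta_D^2\,\mathrm dP\le u^\top\Sigma u\le\xi r^2\le(4d\xi)^2 .
\]
Hence $\gamma(D)\le4d\xi$. \qed

\subsection{Proof of Theorem~\ref{thm:shift}}

For $t\in[0,1]$, define
\[
  g(t)=\int(f-t)_+\,\mathrm dP-\frac1n\sum_{i=1}^n\big(f(Z_i)-t\big)_+ .
\]
The map $x\mapsto(x-t)_+$ is $1$-Lipschitz. So replacing $\ell$ by $(\ell-t)_+$ does not increase any $\gamma(D)$. Apply Theorem~\ref{thm:upper} to these losses for $t\in\{0,1/n,\dots,(n-1)/n\}$, with $v=1/4$ and level $\delta/n$. Outside an event of probability $\delta$, the condition $\Gamma_{n,L}\le\varepsilon$ implies
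\[
  |g(t)|\le\sqrt{L/(2n)}+26\,\varepsilon+6L/n
\]
at all these points. Also $g(1)=0$.

The function $g$ is a difference of two nonincreasing $1$-Lipschitz functions, so it is $1$-Lipschitz. The bound therefore extends to all $t\in[0,1]$ after adding $1/(2n)\le L/n$. Finally, Lemma~\ref{lem:tools}(b) gives $|S_\alpha-S_{\alpha,n}|\le\sup_t|g(t)|/(1-\alpha)$ for every $\alpha$. \qed

\subsection{Proof of Proposition~\ref{prop:scalar}}

Write $e_i=\sigma_i|e_i|$ with independent uniform signs $\sigma_i$, and condition on the magnitudes. Let $\mathcal A\subseteq\{\pm1\}^n$ be the set of sign vectors for which $T_B>\tau_\star$ whenever $|B|\ge n-k$. By oddness, $-\mathcal A$ is the set for which all these estimates are below $\tau_\star$. The conditional probability of noncoverage is thus $2|\mathcal A|/2^n$.

Let $\sigma,\sigma'\in\mathcal A$ and $B=\{i:\sigma_i\ne\sigma_i'\}$. The vectors $\sigma$ and $-\sigma'$ agree on $B$. If $|B|\ge n-k$, their common estimate $T_B$ would lie both above and below $\tau_\star$. Hence $|B|\le n-k-1=2r$. Lemma~\ref{lem:tools}(c) gives the first inequality, and Hoeffding's inequality gives the second.

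For the sample median, suppose that at most $r$ errors are negative. After any deletion of at most $k$ points, at least $n-r-k=r+1$ positive errors remain. The median of the retained data therefore exceeds $\tau_\star$. This event and its reflection are disjoint, and each has probability $\Prob(\mathrm{Bin}(n,1/2)\le r)$. So equality holds. \qed

\section{Technical Tools}

\begin{lemma}\label{lem:tools}
The following results are classical.
\begin{enumerate}
\item[(a)] \citep{hoeffding} If $C$ is the sum of $d$ draws without replacement from a finite population of values in $[0,1]$, then $\E e^{s(C-\E C)}\le e^{s^2d/8}$ for all $s\in\reals$.
\item[(b)] \citep{ru} For a probability measure $P$, a measurable $f$ with values in $[0,1]$, and $\alpha\in[0,1)$, the superquantile of $f$ satisfies
\[
  \sup\Big\{\int f\,\mathrm dQ:\ \frac{\mathrm dQ}{\mathrm dP}\le\frac1{1-\alpha}\Big\}
  =\min_{t\in[0,1]}\Big\{t+\frac1{1-\alpha}\int(f-t)_+\,\mathrm dP\Big\},
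\]
where $Q$ ranges over probability measures.
\item[(c)] \citep{kleitman} If $\mathcal A\subseteq\{\pm1\}^n$ has Hamming diameter at most $2r<n$, then $|\mathcal A|\le\sum_{j=0}^r\binom nj$.
\end{enumerate}
\end{lemma}

\end{document}
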